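# Improving Spectral Solutions Is Easy for Moments and NP-Hard for Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage algorithms for latent variable models compute a spectral estimate and then refine it, in the hope of obtaining valid parameters with the accuracy of maximum likelihood at polynomial cost. We examine this hope for discrete three-view models and hidden Markov models, given $N$ independent triples from a model with $k$ states, $n$ symbols, and weights and singular values at least $\sigma$. Once $N\ge\mathrm{poly}(n/\sigma)$, a reweighted exterior point method finds the global optimum of its moment objective and returns valid parameters with total variation error $O(\sqrt{kn/N})$.

The likelihood behaves differently. Its maximizer has Hellinger error $O(n^{3/2}/\sqrt N)$ for every $\sigma$. Yet unless NP = RP, for any constants $C,\gamma>0$, no polynomial-time algorithm returning valid parameters guarantees Hellinger error $n^C\sigma^{\gamma-1}/\sqrt N$ after polynomially many samples, even if it may use $k^{2-\gamma}$ states. For three-view models fitted with exactly $k$ states, the same lower bound holds in total variation for EM run to convergence from any polynomial-time initialization. For these models, maximizing the likelihood is NP-hard under randomized reductions even on arbitrarily large samples from a known model.

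## 1 INTRODUCTION & RELATED WORK

Multi-view models and hidden Markov models (HMMs) can be learned in polynomial time when their parameter matrices are well conditioned (Mossel and Roch, 2006; Anandkumar et al., 2012, 2014). The spectral algorithms that do this have two weaknesses. Their output may contain negative probabilities, and their error grows with the condition number. The maximum likelihood estimate has neither weakness as an estimate of the observed distribution. It is therefore common to treat the spectral solution as a starting point and improve it by local search.

The usual second stage is expectation maximization (EM), and there are good reasons to expect it to work. In regular models, one Newton step from a $\sqrt N$-consistent estimate is asymptotically efficient (van der Vaart, 1998). Zhang et al. (2014) prove that EM removes the condition number from a spectral estimate when there are many views and all emission probabilities are bounded below. Yang et al. (2017) prove local convergence for HMMs under mixing and regularity conditions.

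Experiments have been less encouraging (Balle et al., 2014). Shaban et al. (2015) proposed a different second stage, which matches moments by an exterior point method, and found it more accurate than EM. Their analysis shows that the limit is nearly valid, but does not address its accuracy. This leaves two questions. Can a polynomial-time second stage reach the accuracy of maximum likelihood under the rank conditions alone? And can moment matching be provably better than EM, however EM is initialized?

Earlier hardness results do not answer them. Maximum likelihood is NP-hard on adversarial data (Abe and Warmuth, 1992; Roch, 2006; Tosh and Dasgupta, 2018), and learning without rank conditions is as hard as learning noisy parities (Mossel and Roch, 2006). Neither result concerns samples from a model that can be learned efficiently. On such samples the worst-case hardness can disappear, as it does for phylogenies with discretized branch lengths (Roch and Sly, 2017). We show that it persists for multi-view models and HMMs, even though the parameters can be located to within $\mathrm{poly}(n/\sigma)/\sqrt N$.

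### 1.1 THE LIKELIHOOD AT THE BOUNDARY

Maximizers of latent class likelihoods often lie on the boundary of the valid set (Kubjas et al., 2015; Allman et al., 2019). Classical asymptotics reduces the local problem there to a projection onto a cone (Self and Liang, 1987), which is a convex problem for simplex constraints. That reduction can fail when some observations have probability zero.

Suppose one state has two zero emission probabilities in different views, and raise them to $a/\sqrt N$ and $b/\sqrt N$. Suppose each change alone adds mass only to triples that other states already produce, while the two together produce a triple that never occurs. To leading order, the total log-likelihood changes by

$$(\text{a concave quadratic in } a,b)\;-\;c\,ab,\qquad a,b\ge 0,$$

for some $c>0$. The last term is not concave, and it does not shrink as $N$ grows. Many such terms together encode a coloring problem. A moment objective barely sees them, because the misplaced mass, of order $1/N$, is negligible next to the sampling error.

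### 1.2 MAIN RESULTS

All results concern independent triples from a model whose weights and singular values are at least $\sigma$.

- **Moment matching is tractable (Theorem 3).** For multi-view models and HMMs with $N\ge\mathrm{poly}(n/\sigma)$, a reweighted form of the exterior point method reaches its global optimum. Its total variation error is $O(\sqrt{kn/N})$, with no dependence on $\sigma$.
- **The accuracy of maximum likelihood is out of reach (Theorem 4).** Unless NP = RP, no polynomial-time estimator with valid output has Hellinger error $n^C\sigma^{\gamma-1}/\sqrt N$ after polynomially many samples. This holds for both model classes, even with $k^{2-\gamma}$ output states.
- **EM can damage a good solution (Theorem 6).** For multi-view models with exactly $k$ states, the same lower bound holds in total variation for any estimator that returns an approximate fixed point of EM.
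- **Knowing the truth does not help (Theorem 8).** Maximizing the $k$-state multi-view likelihood is NP-hard on samples from a known model with $\sigma\ge n^{-2}$, for every sufficiently large $N$.

The lower bounds are the main contribution. Theorem 3 is a finite-sample form of minimum chi-square estimation (Neyman, 1949). Reweighted moments were used in spectral learning by Tran et al. (2016), and minimax rates for multi-view tensors are studied by Tang et al. (2026).

### 1.3 BASICS AND NOTATION

There are $k$ hidden states and $n\ge\max(k,2)$ symbols. Third-order tensors are written in calligraphic letters, $e_x$ is a basis vector, and $\mathbf 1_S$ is the indicator of a set. For a parameter vector $v$, the vector $s(v)$ lists the sums of its probability columns, and $|v|_-$ is the total absolute value of its negative entries. We call $v$ *valid* if $v\ge0$ and $s(v)=\mathbf 1$.

The distribution of a triple is $\mathcal M(v)$. The data are $N$ independent draws from $\mathcal M^*=\mathcal M(v^*)$, with empirical distribution $\hat{\mathcal M}$. The average log-likelihood is $\ell(v)=\sum_x\hat{\mathcal M}_x\log\mathcal M(v)_x$. The Hellinger distance is $H(\mathcal P,\mathcal Q)=\|\sqrt{\mathcal P}-\sqrt{\mathcal Q}\|_2$. We use the standard bounds

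$$\tfrac14\|\mathcal P-\mathcal Q\|_1^2\le H^2\le \mathrm{KL}\le\chi^2,\qquad \mathbb E\,\chi^2(\hat{\mathcal M}\|\mathcal M^*)\le\frac{|\mathrm{supp}\,\mathcal M^*|}{N},\qquad \mathrm{TV}(\mathcal P^N,\mathcal Q^N)\le\sqrt N\,H. \tag{1}$$

We write $O^*(\cdot)$ to hide a fixed polynomial in $n/\sigma$. Whenever this notation is used, $N$ exceeds a sufficiently large polynomial in $n/\sigma$.

## 2 PARAMETER ESTIMATION VIA METHOD OF MOMENTS

This section defines the two model classes and records what the first stage provides.

### 2.1 MULTI-VIEW MODELS

A multi-view model has parameters $v=(w,U^1,U^2,U^3)$, where the $n\times k$ matrix $U^t$ has columns $u^t_h$, and

$$\mathcal M(v)=\sum_{h=1}^k w_h\,u^1_h\otimes u^2_h\otimes u^3_h .$$

It is *$\sigma$-regular* if it is valid, every $w_h\ge\sigma$, and every $U^t$ has $k$th singular value at least $\sigma$. No lower bound is placed on individual emission probabilities.

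### 2.2 HIDDEN MARKOV MODELS

An HMM has parameters $v=(\pi,T,O)$, and its first three observations have distribution

$$\mathcal M(v)_{xyz}=\sum_{i,h,j}\pi_iO_{xi}T_{hi}O_{yh}T_{jh}O_{zj}.$$

It is *$\sigma$-regular* if it is valid, every $\pi_i\ge\sigma$, and $T$ and $O$ have $k$th singular value at least $\sigma$. Conditioning on the middle state gives a multi-view model with

$$w=T\pi,\quad U^1=O\,\mathrm{diag}(\pi)T^\top\mathrm{diag}(w)^{-1},\quad U^2=O,\quad U^3=OT. \tag{2}$$

In both classes $v$ has at most $4kn$ entries. The next two statements apply to both.

**Proposition 1.** (Anandkumar et al., 2012, 2014) *Let $r,\delta\in(0,1)$. Given $N\ge\mathrm{poly}(n/(\sigma r\delta))$ triples from a $\sigma$-regular model, a polynomial-time spectral algorithm returns, with probability at least $1-\delta$, a real vector within Euclidean distance $r$ of a relabeling of $v^*$.*

**Lemma 2.** *Let $v^*$ be $\sigma$-regular, and let $J$ be the Jacobian of $\mathcal M$ at $v^*$. Every valid $k$-state $v$ has a relabeling with $\|v-v^*\|\le\mathrm{poly}(n/\sigma)\|\mathcal M(v)-\mathcal M^*\|_1$. Moreover, $\|y\|\le\mathrm{poly}(n/\sigma)(\|Jy\|+\|s(y)\|)$ for every $y$.*

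Lemma 2 is the full-rank case of robust identifiability (Bhaskara et al., 2014). A short proof is given in the Appendix, together with the proofs of the later results.

## 3 EXTERIOR POINT METHODS

Fix a floor $0<\tau\le n^{-3}$. We minimize $g(v)+|v|_-$ over all real vectors $v$, where

$$g(v)=\frac12\sum_x\frac{(\mathcal M(v)_x-\hat{\mathcal M}_x)^2}{\hat{\mathcal M}_x+\tau}+\frac12\|s(v)-\mathbf 1\|_2^2. \tag{3}$$

This is the objective of Shaban et al. (2015) with weighted residuals and both penalty constants equal to one. Algorithm 1 uses their forward-backward step.

> **Algorithm 1** *The reweighted exterior point algorithm*
>
> **Input:** $\hat{\mathcal M}$, the spectral solution $v$, floor $\tau$, step size $\alpha$, iteration count $L$
>
> **repeat** $L$ times
>
> $\quad v\leftarrow v-\alpha\nabla g(v)$
>
> $\quad$ replace each negative entry $v_i$ by $\min(v_i+\alpha,0)$
>
> **Output:** $\hat v$, obtained by setting negative entries to zero and normalizing columns

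**Theorem 3.** *Let $v^*$ be a $\sigma$-regular multi-view model or HMM, let $\delta\in(0,1)$, and put $\Lambda=n/(\sigma\tau\delta)$. For suitable $\alpha=1/\mathrm{poly}(\Lambda)$ and $L=\mathrm{poly}(\Lambda)\log N$, and every $N\ge\mathrm{poly}(\Lambda)$, the following holds with probability at least $1-\delta$. The iteration converges linearly to a nonnegative global minimizer of $g+|\cdot|_-$. The output $\hat v$ is valid, and*

$$\sum_x\frac{(\mathcal M(\hat v)_x-\mathcal M^*_x)^2}{\mathcal M^*_x+\tau}=O\Big(\frac{kn}{\delta N}\Big),\qquad \|\mathcal M(\hat v)-\mathcal M^*\|_1=O\Big(\sqrt{\frac{kn}{\delta N}}\Big),$$

*with absolute implied constants.*

For multi-view models with $n>2k$ and $\sigma\le1/(2k)$, the order $\sqrt{kn/N}$ is optimal. Take uniform weights, let two views display the state, and let the third have columns $(e_h+p_h)/2$, with $p_h$ arbitrary on the other $n-k$ symbols. The task is then to estimate $k$ unrelated multinomials from about $N/(2k)$ draws each.

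If every entry of $\mathcal M^*$ is at least $\tau$, Theorem 3 also bounds the Hellinger error. Any fixed inverse-polynomial floor can be handled in this way. The next section shows that the floor cannot be removed.

## 4 HARDNESS OF MATCHING MAXIMUM LIKELIHOOD

By (1), $\mathrm{KL}(\hat{\mathcal M}\|\mathcal M^*)\le100n^3/N$ with probability at least $0.99$. On this event, the triangle inequality for $H$ shows that every valid $v$, with any number of states, satisfies

$$\ell(v)\ge\ell(v^*)-\epsilon^2\quad\Longrightarrow\quad H(\mathcal M(v),\mathcal M^*)\le\epsilon+20n^{3/2}/\sqrt N. \tag{4}$$

In particular, the error of maximum likelihood is bounded independently of $\sigma$.

An *estimator* is a randomized algorithm that receives $k,n,\sigma$ and $N$ triples, runs in time $\mathrm{poly}(n,1/\sigma,N)$, and returns valid rational parameters. It *eventually achieves* a guarantee if there is a polynomial $p$ such that the guarantee holds with probability at least $1/2$ for every $\sigma$-regular model and every $N\ge p(n/\sigma)$. For arbitrary constants $C>0$ and $\gamma\in(0,1)$, put

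$$\epsilon=\frac{n^C}{\sigma^{1-\gamma}\sqrt N}. \tag{5}$$

**Theorem 4.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider estimators for multi-view models, or for HMMs, that return at most $k^{2-\gamma}$ states. None eventually achieves $H(\mathcal M(\hat v),\mathcal M^*)\le\epsilon$. None eventually achieves $\ell(\hat v)\ge\ell(v^*)-\epsilon^2$.*

The obstacle is the dependence on $\sigma$, since the rate $N^{-1/2}$ itself is attainable. Theorem 3 and Lemma 2 confine $v^*$ to a known box of radius $O^*(N^{-1/2})$. On that box there is an affine map $\mathcal L$ with $\mathcal M\le\mathcal L\le\mathcal M+O^*(1/N)$ entrywise. The constraints $|\mathcal L(v)_x^{1/2}-\hat{\mathcal M}_x^{1/2}|\le O^*(N^{-1/2})$ are linear in $v$ and hold at $v^*$. A linear program therefore finds a valid $v$ with Hellinger error $O^*(N^{-1/2})$.

### 4.1 MULTI-VIEW MODELS

We use the following result of Feige and Kilian (1998); see also Zuckerman (2007). For every $\beta>0$, unless NP = RP, no randomized polynomial-time algorithm distinguishes $m$-vertex graphs that are $\lfloor m^\beta\rfloor$-colorable from those with no independent set larger than $m^\beta$.

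Our construction copies the graph and covers irrelevant entries with a few rectangles, as in hardness proofs for biclique cover (Gruber and Holzer, 2007; Chalermsook et al., 2014). The new step is to place this instance in the second-order terms of a full-rank model.

Given a graph on $[m]$, let $q=\lfloor m^\beta\rfloor$. Let $X=[m]\times[m]$, where $(a,i)$ is the $i$th copy of vertex $a$. Let $X_a$ contain the copies of $a$, and let $Y_a$ contain the copies of the other vertices not adjacent to $a$. Two distinct elements of $X$ *conflict* if their vertices are equal or adjacent.

There are *core states* $W=[q]\times[m]$ and $m+3$ *cover states*. The alphabet consists of $0$, the set $X$, and one symbol for each state. Thus $k=(q+1)m+3$ and $n=1+m^2+k$. With $W_0=W\cup\{0\}$, the cover states correspond to the boxes

$$X\times W_0\times W_0,\qquad W_0\times X\times W_0,\qquad X\times X\times W,\qquad X_a\times Y_a\times\{0\}\quad(a\in[m]).$$

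A cover state $h$ with box $B^1\times B^2\times B^3$ contributes $\bigotimes_t(\mathbf 1_{B^t}+e_h)$. Let $\mathcal C$ be the sum of these contributions. For a small $\rho>0$, put

$$u_j=(1-\rho)e_0+\rho e_j. \tag{6}$$

A proper $q$-coloring partitions $X$ into the sets $S_{(c,i)}=\{(a,i):a\text{ has color }c\}$. For $0<\eta\le\rho$, define

$$\mathcal A^*=\mathcal C+\sum_{j\in W}(u_j+\eta\mathbf 1_{S_j})\otimes(u_j+\eta\mathbf 1_{S_j})\otimes u_j,$$

$$\mathcal A=\mathcal C+\sum_{j\in W}u_j^{\otimes3}+\eta(\mathbf 1_X\otimes e_0+e_0\otimes\mathbf 1_X)\otimes e_0+\eta^2(1-\rho)\sum_{x\in X}e_x\otimes e_x\otimes e_0 .$$

Let $\mathcal M^*$ and $\mathcal Q$ be their normalizations. The first is a regular $k$-state model. The second can be sampled without knowing a coloring. The Appendix chooses $\eta$ so that $N$ samples can hardly distinguish the two, while any accurate valid estimate reveals a large independent set.

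### 4.2 HIDDEN MARKOV MODELS

Given a $\sigma$-regular multi-view model, form an HMM with states $(h,t)$ and symbols $(x,t)$, for $t\in\{1,2,3\}$. State $(h,t)$ has initial probability $w_h/3$, emits $(x,t)$ with probability $U^t_{xh}$, and moves to $(h,t+1)$ cyclically. This HMM is $\sigma/3$-regular. Its triples are uniformly random rotations of tagged multi-view samples, so it inherits the hard instances above.

## 5 THE LIKELIHOOD NEAR THE TRUE PARAMETERS

Theorem 4 leaves open whether EM might still be accurate in total variation. Its hard models also depend on $N$. One further construction addresses both points. Throughout this section, models are multi-view and fitted with exactly $k$ states.

### 5.1 A MODEL FOR HYPERGRAPH COLORING

It is NP-complete to decide whether a 3-uniform hypergraph $(V,E)$ has a proper 2-coloring, that is, one in which every edge contains both colors (Lovász, 1973).

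Fix an integer $R\ge1$ and $0<\rho\le1/5$. Let $A=E\times\{1,2\}\times[R]$. For $a=(S,t,i)\in A$, call $t$ the *side* of $a$, and put $B_a=\{0,a\}\cup S$. The model $v^0$ has states $V\cup A$, alphabet $\{0\}\cup V\cup A$, and uniform weights $1/k$.

- State $j\in V$ emits from the distribution $u_j$ of (6) in every view.
- State $a\in A$ of side $t$ emits $a$ in view $t$, and is uniform on $B_a$ in the other two views.

The support of $\mathcal M^0=\mathcal M(v^0)$ consists of the *cubes* $\{0,j\}^3$ and one $5\times5$ *table* for each $a$. The tables are disjoint from each other and from the cubes. Let $Z$ be the complement of the support.

A *leak* is an event "the state is $h$ and view $t$ shows $x$" that has probability zero under $v^0$. Its *mass* is its probability under a nearby $v$. A leak is *hidden* if $x=(S,t,i)$ and $h\in S$, and *exposed* otherwise. Write $\mu_{aj}$ for the mass of the hidden leak from $j$ to $a$, and set

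$$\mu_a=\sum_j\mu_{aj},\qquad \nu_j^t=\sum_{a\text{ of side }t}\mu_{aj}.$$

A $5\times5$ matrix is *additive* if it has the form $b\mathbf 1^\top+\mathbf 1c^\top$.

**Lemma 5.** *The model $v^0$ is $\rho/k$-regular. Let $v$ be valid with $\|\mathcal M(v)-\mathcal M^0\|_1=O^*(N^{-1/2})$. It can be relabeled in polynomial time so that $\|v-v^0\|=O^*(N^{-1/2})$, and then:*

*a. Conditioned on an exposed leak, the triple lies in $Z$ with probability at least $\rho^2/4$.*

*b. If state $j$ has hidden leaks in both views 1 and 2, the triple lies in $Z$.*

*c. If all exposed leaks have mass $O^*(1/N)$, then table $a$ of $\mathcal M(v)$ equals an additive matrix plus $\sum_j\mu_{aj}u_ju_j^\top+O^*(1/N)$.*

### 5.2 EXPECTATION MAXIMIZATION

Call $v$ *nearly stationary* if $\ell(v)$ is finite and one EM step from $v$ raises $\ell$ by at most $N^{-2}$. The maximum likelihood estimate is nearly stationary, and by (4) it is accurate. Finding a point with both properties is hard.

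**Theorem 6.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\epsilon$ be as in (5). No $k$-state multi-view estimator eventually achieves that $\hat v$ is nearly stationary and $\|\mathcal M(\hat v)-\mathcal M^*\|_1\le\epsilon$.*

**Corollary 7.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Start EM from any polynomial-time initialization with finite likelihood, and run it until it is nearly stationary. For every $C,\gamma$ and polynomial $p$, there are a $\sigma$-regular multi-view model and an $N\ge p(n/\sigma)$ for which the resulting $\ell_1$ error exceeds $n^C\sigma^{\gamma-1}/\sqrt N$ with probability more than $1/2$.*

The initialization may be the output of Algorithm 1, with each column mixed with weight $1/N$ of the uniform distribution. That point has error $O(\sqrt{kn/N})$. On the models of Corollary 7, running EM from it multiplies the error by an arbitrarily large power of $n$.

### 5.3 SAMPLES FROM A FIXED MODEL

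In the next theorem the data come from $v^0$ itself. The model does not depend on $N$, and the sampling noise supplies the hard instance.

**Theorem 8.** *For every $\gamma>0$ there is a polynomial-time map from 3-uniform hypergraphs to $n^{-2}$-regular multi-view models $v^0$, with all nonzero parameters at least $1/n$, that has the following property. Suppose the hypergraph is 2-colorable and $N\ge\mathrm{poly}(n)$. With probability at least $0.9$ over $N$ samples from $v^0$, a proper 2-coloring can be computed in polynomial time from any valid $k$-state $v$ with*

$$N\ell(v)\ge N\max\ell-n^{1-\gamma},$$

*where the maximum is over valid $k$-state parameters.*

The same proof gives a statement that needs no complexity assumption.

**Corollary 9.** *For infinitely many $n$ there is an $n^{-2}$-regular multi-view model such that, for every $N\ge\mathrm{poly}(n)$, with probability at least $0.9$ the likelihood has $\exp(\Omega(n^{1/5}))$ local maxima within $\mathrm{poly}(n)/\sqrt N$ of the true parameters. No two of them are relabelings of each other.*

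## 6 CONCLUSION

Under the standard rank conditions, a spectral solution can be improved in polynomial time to valid parameters whose total variation error is free of the condition number. Unless NP = RP, the same is impossible in Hellinger distance, and for multi-view models EM run to convergence fails even in total variation.

The advantage of the exterior point method in these results comes from its objective, which extends across the boundary and is locally convex. We do not claim that infeasible iterates are necessary. The results concern triples, the polynomial in Theorem 3 is not optimized, and the hard models in Theorems 4 and 6 depend on $N$. We leave open long HMM trajectories, and whether extra states make EM accurate in total variation.

## APPENDIX

In the reductions we assume that the instance is large, since instances of bounded size can be solved directly.

### A.1 Proof of Lemma 2

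Consider a multi-view model. We prove the first claim under the weaker hypothesis that $s(v)=\mathbf 1$ and $\|v\|_\infty\le2$. Write $\approx$ for equality up to $\mathrm{poly}(n/\sigma)\|\mathcal M(v)-\mathcal M^*\|_1$. We may assume that this $\ell_1$ distance is below any fixed inverse polynomial, since otherwise the claim is trivial.

Summing over the third view gives $U^1\mathrm{diag}(w)U^{2\top}\approx U^{1*}\mathrm{diag}(w^*)U^{2*\top}$. The right side has $k$th singular value at least $\sigma^3$. Hence $U^1$ and $U^2$ have inverse-polynomial $k$th singular values.

Contracting the third view with row $i$ of the pseudoinverse of $U^{3*}$ gives

$$U^1D_iU^{2\top}\approx w_i^*u_i^{1*}u_i^{2*\top}$$

for a diagonal matrix $D_i$. The second singular value of $D_i$ is therefore $\approx0$, and so are all its entries except the largest. It follows that $c\,u^1_hu_h^{2\top}\approx w_i^*u_i^{1*}u_i^{2*\top}$ for some scalar $c$ and index $h=h(i)$.

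Taking total, row and column sums yields $c\approx w^*_i$, $u_h^1\approx u_i^{1*}$ and $u_h^2\approx u_i^{2*}$. The columns of $U^{1*}$ are at least $\sigma$ apart, so $i\mapsto h(i)$ is a bijection. Relabel to make it the identity. Now contract the first view with row $i$ of the pseudoinverse of $U^{1*}$ and sum over the second. This gives $w_iu_i^3\approx w_i^*u_i^{3*}$, whence $w_i\approx w_i^*$ and $u^3_i\approx u_i^{3*}$.

For an HMM, apply this argument to (2), choosing columns of zero weight arbitrarily. The rows of $T^*$ sum to at least $\sigma$, so the true multi-view model is $\sigma^3$-regular. We obtain $O\approx O^*$, $OT\approx O^*T^*$ and $T\pi\approx T^*\pi^*$. These imply $T\approx T^*$ and then $\pi\approx\pi^*$.

If $s(y)=0$, the weaker hypothesis holds for $v^*+ty$ with small $t$, after applying (2) in the HMM case. The relabeling is then trivial, and letting $t\to0$ gives $\|y\|\le\mathrm{poly}(n/\sigma)\|Jy\|$. In general, write $y=y_0+y_1$ with $s(y_0)=0$ and $\|y_1\|\le\|s(y)\|$, and use $\|J\|\le\mathrm{poly}(n)$. □

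### A.2 Proof of Theorem 3

Here $O^*$ hides polynomials in $\Lambda$. Put $\xi=\hat{\mathcal M}-\mathcal M^*$ and $\langle \mathcal P,\mathcal P'\rangle_\tau=\sum_x\mathcal P_x\mathcal P'_x/(\mathcal M^*_x+\tau)$. Let $\Pi$ be the orthogonal projection onto the range of $J$ in this inner product. For a unit tensor $\mathcal E$,

$$\mathbb E\langle\xi,\mathcal E\rangle_\tau^2\le\frac1N\sum_x\frac{\mathcal M^*_x\mathcal E_x^2}{(\mathcal M_x^*+\tau)^2}\le\frac1N .$$

By Markov's inequality and (1), with probability at least $1-\delta/2$ we have $\|\Pi\xi\|_\tau^2\le16kn/(\delta N)$ and $\|\xi\|_1=O^*(N^{-1/2})$.

*Local convexity.* Write $g=\frac12\|\Phi\|^2$, where $\Phi$ lists the residuals in (3). Then

$$\nabla^2g=D\Phi^\top D\Phi+\sum_i\Phi_i\nabla^2\Phi_i .$$

The first two derivatives of $\Phi$ are polynomially bounded on the unit ball about $v^*$. Also $\Phi(v^*)=O^*(N^{-1/2})$, and by Lemma 2 the least singular value of $D\Phi(v^*)$ is inverse polynomial. Hence there are inverse polynomials $r,\lambda,\alpha$, independent of $N$, such that $\lambda I\preceq\nabla^2g\preceq\alpha^{-1}I$ on the ball $B$ of radius $r$ about $v^*$.

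*The global minimizer.* Suppose $g(v)+|v|_-\le g(v^*)=O^*(1/N)$. Clipping and normalizing moves $v$ by $O^*(N^{-1/2})$ and produces a valid vector whose tensor is within $O^*(N^{-1/2})$ of $\mathcal M^*$. By Lemma 2, $v$ is within $O^*(N^{-1/2})$ of a relabeling of $v^*$. The objective is invariant under relabeling, so it has a global minimizer $\bar v=v^*+O^*(N^{-1/2})$.

A negative coordinate of $\bar v$ would require $\partial_ig(\bar v)=1$. Since $\nabla g(\bar v)=O^*(N^{-1/2})$, we conclude that $\bar v\ge0$.

*Convergence.* The gradient step contracts distances on $B$ by the factor $1-\alpha\lambda$. The second step is the proximal map of $\alpha|\cdot|_-$, which is nonexpansive. Their composition fixes $\bar v$. By Proposition 1, with probability at least $1-\delta/2$ the relabeled starting point is within $r/2$ of $\bar v$. The iterates then stay in $B$, converge linearly, and come within $1/N$ of $\bar v$ after $L$ steps.

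*Error.* Put $\mathcal D=\mathcal M(\bar v)-\mathcal M^*$ and $\Delta^2=\|\mathcal D\|_\tau^2+\|s(\bar v)-\mathbf 1\|^2$. Expand $g(\bar v)\le g(v^*)$ and replace $\hat{\mathcal M}$ by $\mathcal M^*$ in the weights. Using $\mathcal D=J(\bar v-v^*)+O^*(1/N)$, we get

$$\Delta^2\le2\langle\xi,\mathcal D\rangle_\tau+O^*(N^{-3/2})\le2\|\Pi\xi\|_\tau\Delta+1/N .$$

Thus $\Delta=O(\sqrt{kn/(\delta N)})$. Each entry of $\mathcal M(\bar v)$ is a sum of nonnegative monomials of degree at most six, so normalizing $\bar v$ multiplies it by $1+O(\Delta)$. Since $\|\mathcal M(\bar v)\|_\tau\le1+\Delta$, the error remains $O(\Delta)$. Stopping after $L$ steps adds $O^*(1/N)$. Finally, Cauchy–Schwarz gives $\|\cdot\|_1\le\sqrt{1+n^3\tau}\,\|\cdot\|_\tau$. □

### A.3 Proof of Theorem 4

By (4), after increasing $C$ it suffices to rule out the Hellinger guarantee with success probability $0.49$. Consider multi-view models first. Use the construction of Section 4.1 with

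$$\beta=\gamma/4,\qquad\rho=n^{-b},\qquad\sigma=\rho/n^4,\qquad\eta=\frac1{10n^2\rho\sqrt N},$$

where $b\ge(C+10)/\gamma$ is an integer. Let $N$ be a perfect square, polynomial in $n$, that exceeds both $\rho^{-4}$ and $p(n/\sigma)$. Then $\eta\le\rho$. Suppose the graph is $q$-colorable.

*The model is regular.* Each rank-one term of $\mathcal A^*$ has mass at least one, and both $\mathcal A^*$ and $\mathcal A$ have total mass at most $n^4$. So all weights are at least $n^{-4}$. In each view, the rows of the unnormalized factor matrix indexed by states form a matrix

$$\begin{pmatrix}\rho I&Y\\0&I\end{pmatrix},$$

where $Y$ has entries in $\{0,1\}$. Its inverse has entries of size at most $1/\rho$, and hence norm at most $k/\rho$. The column sums of the factor matrix are at most $n$. The normalized matrix therefore has $k$th singular value at least $\rho/(kn)\ge\sigma$.

*The samples can be simulated.* We compare $\mathcal A^*$ and $\mathcal A$ term by term.

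- The terms of order $\eta$ differ only in the first two cover boxes, by at most $2\eta\rho$ per entry.
- The terms of order $\eta^2$ agree at the cells $(x,x,0)$.
- The remaining cells of order $\eta^2$ are $(x,y,j)$, which lie in the third box, and $(x,y,0)$ with distinct $x,y\in S_j$. In the latter case the vertices are distinct and have the same color, so the cell lies in some $X_a\times Y_a\times\{0\}$.

Thus the tensors differ by at most $2\eta\rho$ per entry, and only where both are at least one. This gives $\|\sqrt{\mathcal A^*}-\sqrt{\mathcal A}\|_2\le n^{3/2}\eta\rho$. Normalization projects these square roots onto the unit ball, which is nonexpansive. Hence $H(\mathcal M^*,\mathcal Q)\le1/(10\sqrt N)$. By (1), the two laws of the sample are within $0.1$ in total variation.

*An accurate estimate gives an independent set.* Let $\mathcal P$ be a valid model with $K\le k^{2-\gamma}\le n^2$ states and $H(\mathcal P,\mathcal M^*)\le\epsilon$. Since $\epsilon\le n^{C+4}\rho^{\gamma-1}/\sqrt N$, the choice of $b$ gives

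$$H(\mathcal P,\mathcal Q)\le\frac{\eta}{4n^3}.$$

Let $\kappa\le n^4$ be the mass of $\mathcal A$, and put $B_{xy}=\kappa\mathcal P_{xy0}/\eta^2$ for $x,y\in X$. Then $|\sqrt{B_{xy}}-\sqrt{\mathcal A_{xy0}}/\eta|\le1/(4n)$. Now $\mathcal A_{xx0}=\eta^2(1-\rho)$, and $\mathcal A_{xy0}=0$ when $x$ and $y$ conflict. Therefore

$$B_{xx}\ge\frac14,\qquad B_{xy}\le\frac1{16n^2}\quad\text{for conflicting }x,y .$$

The states of $\mathcal P$ decompose $B$ into nonnegative rank-one matrices $B^1,\dots,B^K$. Assign each $x$ to an $h$ that maximizes $B^h_{xx}$, so that $B^h_{xx}\ge1/(4n^2)$. If distinct $x,y$ are assigned to the same $h$, then

$$B_{xy}B_{yx}\ge B^h_{xy}B^h_{yx}=B^h_{xx}B^h_{yy}\ge\frac1{16n^4},$$

so they do not conflict. The largest group thus gives an independent set of size at least $m^2/K$. Since $k\le5m^{1+\beta}$, this exceeds $m^\beta$.

*The reduction.* Run the estimator on $N$ samples from $\mathcal Q$, and accept if the procedure above finds an independent set larger than $m^\beta$. A $q$-colorable graph is accepted with probability at least $0.49-0.1$. A graph with no such independent set is never accepted. Repeating the test contradicts the result of Feige and Kilian.

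*HMMs.* Apply an HMM estimator to the embedding of Section 4.2. By (2), its output tensor is a sum of at most $(3k)^{2-\gamma}\le k^{2-\gamma/2}$ nonnegative rank-one terms. Restrict that tensor to the triples tagged $(1,2,3)$ and multiply by three. This multiplies the distance between square roots by at most $\sqrt3$, and normalizing at most doubles it. The result is a multi-view estimator of the kind just excluded, with $\gamma/2$ in place of $\gamma$ and a larger $C$. □

### A.4 Proof of Lemma 5

With row $0$ deleted, each factor matrix of $v^0$ is block triangular, with diagonal entries $\rho$, $1/5$ or $1$. Its inverse has entries of size at most $1/\rho$, so $v^0$ is $\rho/k$-regular. Lemma 2 gives the relabeling. It can be found by matching each column of $U^1$ to the nearest column in $v^0$.

(a) Let $(h,t,x)$ be an exposed leak. Under $v$, state $h$ emits its own symbol in each view with probability at least $\rho/2$. It suffices to show that the triple with $x$ in view $t$ and $h$ in the other two views lies in $Z$.

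If $h\in A$, only state $h$ emits the symbol $h$ under $v^0$, and it does not emit $x$ in view $t$. If $h\in V$, then $x\notin\{0,h\}$, so the triple lies in no cube. It lies in a table only if $x=(S,t,i)$ with $h\in S$, which would make the leak hidden.

(b) The triple contains two different symbols of $A$, which is impossible under $v^0$.

(c) On its table, state $a$ contributes a scalar multiple of $(\mathbf 1/5+b)(\mathbf 1/5+c)^\top$ with $b,c=O^*(N^{-1/2})$. This is additive up to $O^*(1/N)$. Every other state must leak the symbol $a$ to reach the table. Exposed leaks contribute $O^*(1/N)$. A hidden leak contributes $\mu_{aj}(u_ju_j^\top+O^*(N^{-1/2}))$, where $\mu_{aj}=O^*(N^{-1/2})$. □

In the remaining proofs, $f=e_0-\mathbf 1/5\in\mathbb R^{B_a}$. The matrix $ff^\top$ is the projection of $e_0e_0^\top$ orthogonal to the additive matrices. We have $\|f\|^2=4/5$, and $f^\top u_j=4/5-\rho$ for each vertex $j\in B_a$.

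### A.5 Proofs of Theorem 6 and Corollary 7

We may assume $C\ge2$. Take $R=1$ and

$$\rho=n^{-b},\qquad\sigma=\frac\rho{2k},\qquad\eta=\frac1{300\rho\sqrt N},$$

where $b\ge(C+4)/\gamma$ is an integer and $N$ is a sufficiently large perfect square, polynomial in $n$. Let $\mathcal Q$ equal $\mathcal M^0$ off the tables, and let each of its tables be

$$\frac1k\Big((1-\eta)\frac{\mathbf 1\mathbf 1^\top}{25}+\eta\,e_0e_0^\top\Big).$$

*The true model.* Suppose the hypergraph has a proper coloring. For each $a=(S,t,1)$ choose $j(a)\in S$ of color $t$. Define $\mathcal M^*$ like $\mathcal Q$, with $u_{j(a)}u_{j(a)}^\top$ in place of $e_0e_0^\top$.

This is a $k$-state model. It is obtained by multiplying the weight of each $a$ by $1-\eta$, adding $\eta e_a$ to the view-$t$ factor of $j(a)$, and absorbing column sums into the weights. No cross terms arise, because each vertex is changed in only one view. Its parameters are within $O^*(N^{-1/2})$ of $v^0$, so it is $\sigma$-regular.

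Since $\|u_ju_j^\top-e_0e_0^\top\|_F\le4\rho$, we have $\chi^2(\mathcal M^*\|\mathcal Q)\le800\eta^2\rho^2$. Hence $H(\mathcal M^*,\mathcal Q)\le1/(10\sqrt N)$.

Run the estimator on samples from $\mathcal Q$. By (1) and the choice of $b$, with probability at least $0.39$ its output $v$ is nearly stationary and the tensors $\mathcal M(v)$, $\hat{\mathcal M}$ and $\mathcal Q$ are pairwise within

$$\epsilon'=\frac\eta{1000k^2}$$

in $\ell_1$. We show that such a $v$, relabeled as in Lemma 5, gives a proper coloring.

*Consequences of stationarity.* An EM step reweights the joint law of the state and the triple by $r(x)=\hat{\mathcal M}_x/\mathcal M(v)_x$. It then adopts the resulting law of each pair $(h,x_t)$. Its gain is at least

$$\mathrm{KL}(w^+\|w)+\sum_{t,h}w_h^+\,\mathrm{KL}(u_h^{t+}\|u_h^t).$$

By Pinsker's inequality, the step changes the probability of any event determined by $(h,x_t)$ by at most $1/N$.

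We have $r=0$ on $Z$ and $r=1+O^*(N^{-1/2})$ off $Z$. By Lemma 5a, the step multiplies the mass of an exposed leak by at most $1-\rho^2/8$. Every exposed leak therefore has mass at most $8/(\rho^2N)$, and Lemma 5c applies.

On the tables $\mathcal M(v)\ge1/(50k)$, so $r\le1+50k\epsilon'$ there. A hidden leak of $j$ in view 1 produces a triple in a table or in $Z$. By Lemma 5b, the latter has conditional probability at least $\nu_j^2$. The step thus multiplies $\nu_j^1$ by at most $(1+50k\epsilon')(1-\nu_j^2)$, which implies

$$\nu_j^1\,(\nu_j^2-50k\epsilon')\le1/N. \tag{7}$$

Put $\zeta=\eta/(6k)$. Then $50k\epsilon'\le\zeta/2$ and $\zeta^2/2>1/N$. By (7), at most one of $\nu_j^1,\nu_j^2$ is at least $\zeta$. Give $j$ the color $t$ if $\nu_j^t\ge\zeta$, and an arbitrary color if there is no such $t$.

*The coloring is proper.* Let $\psi_a(\mathcal P)$ be the inner product of table $a$ of $\mathcal P$ with $ff^\top$. Then

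$$\psi_a(\mathcal Q)=\frac{16\eta}{25k},\qquad\psi_a(\mathcal M(v))=(4/5-\rho)^2\mu_a+O^*(1/N).$$

These differ by at most $\epsilon'$, so $\mu_a\ge\eta/(2k)$. For each $a=(S,t,1)$, one of the three vertices $j\in S$ therefore has $\nu_j^t\ge\mu_{aj}\ge\zeta$. Every edge contains both colors. Since the coloring can be checked, this gives NP = RP and proves Theorem 6.

For Corollary 7, a rational initial point with finite likelihood has $\ell\ge-\mathrm{poly}(n,1/\sigma,N)$, and always $\ell\le0$. EM therefore becomes nearly stationary after polynomially many steps. Each iterate can be rounded to a valid vector of polynomial bit length without shrinking any entry by more than a factor $1-N^{-3}$. This costs only $O(N^{-3})$ per step. The procedure is thus an estimator, and Theorem 6 applies. □

### A.6 Proofs of Theorem 8 and Corollary 9

Let $m=|V|+|E|$, $\rho=m^{-2}$ and $R=m^b$, for an integer $b\ge\max(4,1/\gamma)$. Then $R\le n\le3mR$. So $v^0$ has the stated properties, and as $m\to\infty$,

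$$m,\quad\rho k,\quad k^{3/4},\quad n^{1-\gamma}\quad\text{are all }o(R).$$

Let $G_a$ be table $a$ of $\sqrt{25kN}(\hat{\mathcal M}-\mathcal M^0)$. Put $F=\frac54ff^\top$, which has unit Frobenius norm, and $z_a=\langle G_a,F\rangle$.

*Typical samples.* With probability at least $0.9$, the following all hold.

1. $N\chi^2(\hat{\mathcal M}\|\mathcal M^0)=O(k)$, and the cubes contribute $O(m)$ to it. In particular $\sum_a\|G_a\|_F^2=O(k)$.
2. $\max_a\|G_a\|_F=O(k^{1/4})$.
3. For each edge $S$ and side $t$, at least $R/6$ of the indices $a=(S,t,i)$ have $z_a\ge1/2$.

Items 1 and 2 follow from Markov's inequality, since the standardized cell counts have bounded second and fourth moments.

For item 3, condition on the number of samples in each table. With high probability all these numbers are at least $N/(2k)$. The $z_a$ are then independent. Each is $\sqrt{k/N}$ times a sum of bounded i.i.d. variables with mean zero and variance one. By the Berry–Esseen theorem $\Pr(z_a\ge1/2)\ge1/5$, and Hoeffding's inequality gives the claim.

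*Expansion of the likelihood.* For a nonnegative tensor $\mathcal P$, let

$$D(\mathcal P)=N\sum_x\Big(\hat{\mathcal M}_x\log\frac{\hat{\mathcal M}_x}{\mathcal P_x}-\hat{\mathcal M}_x+\mathcal P_x\Big).$$

Every summand is nonnegative, and normalizing $\mathcal P$ does not increase $D$. For valid $v$, the value $D(\mathcal M(v))$ is a constant minus $N\ell(v)$. If $\mathcal P=\mathcal M^0+O^*(N^{-1/2})$, Taylor's theorem gives

$$D(\mathcal P)=\frac N2\sum_{x\notin Z}\frac{(\hat{\mathcal M}_x-\mathcal P_x)^2}{\mathcal M_x^0}+N\mathcal P(Z)+O^*(N^{-1/2}). \tag{8}$$

Suppose table $a$ of $\mathcal P$ has the form in Lemma 5c. Let $\Pi$ project orthogonally to the additive matrices, and put $y_a=4\sqrt{kN}\mu_a$. Up to $O^*(N^{-1/2})$, the projection of table $a$ of $\sqrt{25kN}(\mathcal P-\mathcal M^0)$ is $y_aF_a$, for some $F_a=F+O(\rho)$ in the range of $\Pi$. Up to the same error, the table contributes to (8) at least

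$$\tfrac12\|\Pi G_a\|_F^2-g_a,\qquad\text{where}\quad g_a=y_a\langle G_a,F_a\rangle-\tfrac12y_a^2\|F_a\|_F^2 .$$

Equality holds for the best choice of the additive part. Since $y_a\ge0$,

$$g_a\le\tfrac12(z_a)_+^2+O(\rho)\|G_a\|_F^2\qquad\text{and}\qquad g_a\le2y_a\|G_a\|_F. \tag{9}$$

The choice $y_a=(z_a)_+$ gives $g_a\ge\frac12(z_a)_+^2-O(\rho)\|G_a\|_F^2$. Define

$$D^*=\frac12\sum_a\big(\|\Pi G_a\|_F^2-(z_a)_+^2\big)=O(k).$$

*A proper coloring gives a high likelihood.* For each $a=(S,t,i)$, choose $j(a)\in S$ of color $t$. Add to the view-$t$ factor of $j(a)$ the multiple of $e_a$ that makes $y_a=(z_a)_+$. Perturb the two uniform factors of state $a$ by $O^*(N^{-1/2})$ to realize the best additive part, up to $O^*(1/N)$.

Each vertex is changed in only one view. The result is therefore a sum of $k$ nonnegative rank-one tensors that vanishes on $Z$ and equals $\mathcal M^0$ on the cubes. After normalization it is a valid model with

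$$D\le D^*+O(m)+O(\rho k)=D^*+o(R). \tag{10}$$

*A high likelihood gives a proper coloring.* Let $\Omega$ be the set of valid $v$ with $D(\mathcal M(v))\le D^*+R/50$. For $v\in\Omega$, Pinsker's inequality and item 1 show that Lemma 5 applies. Moreover $\mathcal M(v)(Z)=O(k/N)$. By Lemma 5a all exposed leaks have mass $O^*(1/N)$, so Lemma 5c holds.

By Lemma 5b, $\nu_j^1\nu_j^2/w_j=O(k/N)$. Since $w_j\le2/k$, we get $\min_t\nu_j^t=O(N^{-1/2})$. Give each vertex $j$ a color $t$ that maximizes $\nu^t_j$, breaking ties arbitrarily.

Suppose an edge $S$ has no vertex of color $t$. Then

$$\sum_{i\le R}y_{(S,t,i)}\le4\sqrt{kN}\sum_{j\in S}\nu_j^t=O(\sqrt k).$$

By item 2 and the second bound in (9), the gains $g_a$ of these $R$ tables total at most $O(k^{3/4})$. By item 3, their terms $\frac12(z_a)_+^2$ total at least $R/48$. Applying the first bound in (9) to all other tables, we obtain from (8) that

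$$D(\mathcal M(v))\ge D^*+R/48-o(R).$$

This contradicts $v\in\Omega$, so the coloring is proper. By (10), every $v$ whose total log-likelihood is within $n^{1-\gamma}$ of the maximum belongs to $\Omega$. This proves Theorem 8.

For Corollary 9, take $b=4$ and let the hypergraph consist of $m/8$ disjoint copies of the complete 3-uniform hypergraph on four vertices. It has $6^{m/8}$ proper colorings, and no two differ at exactly one vertex.

Consider the compact part of $\Omega$ near $v^0$. Every way of breaking ties there gives a proper coloring, so no ties occur and the coloring is locally constant. Each proper coloring is attained by the model in (10), because every vertex is the only one of its color in some edge and so receives positive leak mass by item 3.

Minimize $D$ over the compact piece belonging to one coloring. By (10) the minimum is strictly below the threshold defining $\Omega$, so the minimizer is a local maximum of the likelihood. These $6^{m/8}$ points are distinct and lie within $O^*(N^{-1/2})$ of $v^0$, so none is a relabeling of another. Since $n\le3m^5$, the corollary follows. □
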